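\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\sat}{sat}

\title{\bf Adoption of Bidirectional Firewalls by Heterogeneous ISPs:\\ When Are Convergence and Stability Guaranteed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firewalls that filter outgoing as well as incoming traffic tie together the security decisions of Internet service providers (ISPs). For identical ISPs facing a one-time purchase fee, Khouzani, Sen and Shroff stated that each initial state leads to a unique and stable equilibrium. We show that this can fail under intense attack. We then treat a continuum of ISPs with arbitrary costs and attack intensities and finitely many revision rates $\gamma_1<\dots<\gamma_K$. Let $L_k$ bound, among the ISPs of rate $\gamma_k$, the density of the adoption levels at which the firewall starts to pay off. If $\sum_{k\ge2}(1-\gamma_1/\gamma_k)L_k<1$, the adoption level converges along every best-response trajectory. If $\sum_kL_k<1$, it converges exponentially and is stable at every equilibrium; under common tie-breaking, its limit is also unique and H\"older continuous in the seeding. Both conditions are exact in the worst case: for any rates and bounds violating the first (second), some population within the bounds fails to converge (has a tipping point).
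\end{abstract}

\section{Introduction}

An ISP that inspects the traffic leaving its subnet protects other networks at its own expense. A regulator who wants more of this protection can seed the market with free firewalls. Planning such an intervention requires knowing that adoption will settle, and that a small error in the seeding will not change the outcome by much.

Khouzani, Sen and Shroff \cite{KSS} introduced a model for these questions, in which an ISP buys the firewall once and may then switch it on and off. Their main theorem \cite[Thm.~2.3]{KSS} asserts, for identical ISPs and non-cooperating firewalls, that the initial state determines a unique and stable equilibrium. They leave heterogeneous ISPs to future work.

Heterogeneity brings two difficulties. A heavily attacked ISP may find the firewall worthwhile only after others have thinned out the attacks. Such \emph{followers} then coexist with \emph{free-riders}, who drop the firewall as adoption grows. In addition, when ISPs revise their decisions at different rates, the adoption level obeys no closed equation. We handle both difficulties in the large-population model, with finitely many revision rates $\gamma_1<\dots<\gamma_K$. The outcome is governed by two indices,
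\begin{equation}\label{indices}
T:=\sum_{k=1}^K L_k,\qquad R:=\sum_{k=2}^K\Big(1-\frac{\gamma_1}{\gamma_k}\Big)L_k,
\end{equation}
where $L_k$, defined in \eqref{Lk}, bounds the density of the followers' thresholds among the ISPs of rate $\gamma_k$. Our findings are the following.
\begin{itemize}
\item The theorem of \cite{KSS} needs an additional hypothesis. We give a counterexample, and the exact condition for the monotonicity on which its proof rests (Lemma~\ref{Lem:shape}). That condition holds whenever the attack intensity is at most the recovery rate.
\item If $R<1$, the adoption level converges to an equilibrium level from every initial state, however ties are broken (Theorem~\ref{Thm:conv}). Nothing is assumed about the free-riders or the slowest ISPs.
\item If $T<1$, convergence is exponential and there are no tipping points. When indifferent ISPs break ties in a common way, the final level is a H\"older continuous function of the initial state (Theorem~\ref{Thm:stab}). The corrected theorem of \cite{KSS} is the case of a single type with $T=0$.
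\item For \emph{every} list of rates and density bounds, these conditions are necessary as well as sufficient to guarantee convergence and stability, respectively, for all populations within the bounds (Theorem~\ref{Thm:sharp}). This includes the boundary cases.
\end{itemize}

\paragraph*{Related Literature}
The authors of \cite{KSS} went on to study seeding and mandates \cite{KSS2} and penalties on outbound threats \cite{KSS3}. Lelarge and Bolot \cite{LB} found both free-riding and tipping in a static model of epidemic risk.

Closest to our results is the work on best-response dynamics with reversible actions. With a common revision rate, the aggregate of a heterogeneous population follows a closed equation \cite{ES}; Zusai \cite{Zusai} showed that stability can change when this reduction fails. Aghaeeyan and Ramazi \cite{AR} proved convergence for finitely many types of coordinators and anticoordinators with a common rate, which corresponds to our case of $K=1$ and no fee. Ghosh \cite[Thms.~3.4 and 5.2]{Ghosh} recently studied $n$-player aggregative games with continuous best responses. There, slopes in $[-1,1/(n-2)]$ give convergence for all speeds, and any larger upper bound fails for some speeds. For equal speeds the threshold is $2/(n-2)$. Summed over the players, the first bound is the counterpart of $T<1$. That model has finitely many players, so neither result contains the other.

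Our proofs borrow two ideas. The gain from best responding serves as a Lyapunov or storage function in \cite{HS,FS,AM}. Adding an integral of the nonlinearity to a storage function is the device behind Popov's criterion \cite[Ch.~7]{Khalil}.

To our knowledge, the new elements are (a)~an exact convergence threshold for each given list of rates, which allows arbitrarily strong complementarities when the rates are close enough; (b)~the treatment of irreversible purchases and discontinuous responses under unequal rates; and (c)~convergence to a single level and stability in this setting, where the fee creates continua of equilibria.

\section{System Model}

We use the utilities and the revision process of \cite{KSS}, and let the parameters vary across ISPs. The \emph{type} $\theta$ of an ISP consists of its attack intensity $\Lambda>0$, recovery rate $\mu>0$, discount rate $r>0$, loss coefficient $a>0$, usage cost $c\ge0$, purchase fee $c_0\ge0$ and revision rate $\gamma>0$. Types have an arbitrary Borel probability distribution $m$, which weights them by the share of attacks originating in their subnets. The rate $\gamma$ takes the values $\gamma_1<\dots<\gamma_K$, and \emph{class} $\Theta_k$ consists of the types with rate $\gamma_k$. We ignore null sets of types, and often omit the subscript $\theta$. Table~\ref{Table:not} lists the main symbols.

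\begin{table}[t]
\centering
\caption{Main notation}\label{Table:not}
\begin{tabular}{cl}\hline
symbol & meaning\\ \hline
$y_\theta,\ d_\theta,\ x_\theta$ & fractions of type $\theta$ with no firewall, a disabled one, an enabled one\\
$x$ & adoption level, $\int x_\theta\dd m$\\
$\Delta_\theta(x)$ & gain of an owner from enabling the firewall\\
$\ell,\ \zeta$ & lower and upper thresholds for purchasing\\
$\ell',\ \zeta'$ & lower and upper thresholds for enabling\\
$L_k$ & density bound on the lower thresholds of class $k$\\
$\kappa$ & ratio $\gamma_K/\gamma_1$ of the extreme rates\\ \hline
\end{tabular}
\end{table}

At adoption level $x$, an intrusion succeeds with probability $\Pi(x)=1-x+\Pi_1x$ against an unprotected ISP, and $\pi(x)=\pi_0(1-x)+\pi_1x$ against a protected one. Firewalls do not cooperate, and block some outgoing threats:
\[
0\le\pi_0\Pi_1\le\pi_1\le\pi_0\le\Pi_1<1 .
\]
By \cite[Eqs.~(9)--(10)]{KSS}, an owner's gain from enabling the firewall is
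\begin{equation}\label{Delta}
\Delta_\theta(x)=a\mu\Big[\frac1{\mu+\Lambda\pi(x)}-\frac1{\mu+\Lambda\Pi(x)}\Big]-\frac cr ,
\end{equation}
and a non-owner's gain from buying it is $\Delta_\theta(x)-c_0$.

A \emph{state} is a measurable family $\mathbf s=(y_\theta,d_\theta)$ with $y_\theta\ge0$, $d_\theta\ge0$ and $x_\theta:=1-y_\theta-d_\theta\ge0$. Its \emph{level} is $x=\int x_\theta\dd m$; without a subscript, $x$ always denotes this aggregate. The distance between two states is
$\|\mathbf s-\tilde{\mathbf s}\|=\int(|y-\tilde y|+|d-\tilde d|)\dd m$, which is at least $|x-\tilde x|$. A \emph{trajectory} is a solution of
\begin{equation}\label{dyn}
\dot y=-\gamma uy,\qquad \dot d=\gamma\big((1-v)(1-y)-d\big),
\end{equation}
where $u_\theta(t),v_\theta(t)\in[0,1]$ are jointly measurable best responses. That is, $u=1$ if $\Delta(x(t))>c_0$ and $u=0$ if $\Delta(x(t))<c_0$, and $v$ obeys the same rule with $0$ in place of $c_0$. It follows that
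\begin{equation}\label{xdyn}
\dot x_\theta=\gamma(b_\theta-x_\theta),\qquad b_\theta:=yu+(1-y)v .
\end{equation}
With one type, this is the system of \cite{KSS}.

Differential relations below hold for almost every $t$. We use two standard facts freely. Uniformly Lipschitz functions of $t$ can be differentiated under $\int\dd m$, and the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

\subsection{Thresholds and Equilibrium Points}

We first determine the shape of the gain. Let $\beta:=(\pi_0-\pi_1)/(1-\Pi_1)$, so that $0\le\beta\le\pi_0<1$.

\begin{Lemma}\label{Lem:shape}
For each type there is $\hat x\in[0,1]$ such that $\Delta$ is strictly increasing on $[0,\hat x]$ and strictly decreasing on $[\hat x,1]$. We have $\hat x=0$ if and only if
\begin{equation}\label{free}
\Lambda(\sqrt\beta-\pi_0)\le\mu(1-\sqrt\beta).
\end{equation}
Condition \eqref{free} holds for all non-cooperating firewalls if and only if $\Lambda\le\mu$.
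\end{Lemma}

\begin{proof}
Differentiating \eqref{Delta} gives
\[
\frac{\mathrm d\Delta}{\mathrm dx}=a\mu\Lambda(1-\Pi_1)\Big[\frac{\beta}{(\mu+\Lambda\pi(x))^2}-\frac1{(\mu+\Lambda\Pi(x))^2}\Big].
\]
This has the sign of $\psi(x):=\sqrt\beta\,(\mu+\Lambda\Pi(x))-(\mu+\Lambda\pi(x))$. If $\beta=0$, then $\psi<0$. Otherwise $\psi$ is affine with slope $-\Lambda(1-\Pi_1)(\sqrt\beta-\beta)<0$. This yields $\hat x$, and \eqref{free} is the inequality $\psi(0)\le0$.

Since $\sqrt\beta-\pi_0\le\sqrt\beta(1-\sqrt\beta)$, the bound $\Lambda\le\mu$ implies \eqref{free}. For independent filters, $\pi_1=\pi_0\Pi_1$, we have
\begin{equation}\label{indep}
\psi(x)=(1-\sqrt{\pi_0})\big(\Lambda\sqrt{\pi_0}\,\Pi(x)-\mu\big).
\end{equation}
If $\Lambda>\mu$, taking $\pi_0=\Pi_1$ close to $1$ makes $\psi(0)$ positive.
\end{proof}

In \cite[Lemma~2.2]{KSS}, the gain is claimed to decrease for all parameters. The argument takes $z\mapsto z/(\mu+\Lambda\Pi(x)z)^2$ to be increasing, which it is only for $z\le\mu/(\Lambda\Pi(x))$. The gap affects the theorem too. Consider identical ISPs with
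\begin{equation}\label{example}
\pi_0=\Pi_1=\tfrac12,\qquad\pi_1=\tfrac14,
\end{equation}
and with $\Lambda=4\mu$ and $c/r=3a/20$. Then $\Delta(x)=a[\frac1{3-x}-\frac1{5-2x}-\frac3{20}]$. This vanishes at $\frac12$, and by \eqref{indep} it increases on $[0,1]$. For any fee, the state $(y,d)=(\frac12,0)$ is an equilibrium, yet $x(t)=x(0)e^{-\gamma t}$ whenever $x(0)<\frac12$. Moreover, both $x\equiv\frac12$ and $x=\frac12e^{-\gamma t}$ arise from that same equilibrium state. Stability and uniqueness both fail.

\medskip
Lemma~\ref{Lem:shape} lets us describe decisions by thresholds. If $\Delta<c_0$ on all of $[0,1]$, put $\ell=\zeta=-1$. Otherwise, let $\ell$ be the point where the increasing branch of $\Delta$ equals $c_0$, and let $\zeta$ be the point where the decreasing branch does. If the branch is a single point or does not meet $c_0$, put $\ell=-1$ or $\zeta=2$, respectively. Define $\ell'$ and $\zeta'$ in the same way with $0$ in place of $c_0$. Then:
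\begin{itemize}
\item $u=1$ for $x\in(\ell,\zeta)$, and $u=0$ for $x\notin[\ell,\zeta]$;
\item $v=1$ for $x\in(\ell',\zeta')$, and $v=0$ for $x\notin[\ell',\zeta']$;
\item within $[0,1]$, we have $(\ell,\zeta)\subseteq(\ell',\zeta')$ and $[\ell,\zeta]\subseteq[\ell',\zeta']$.
\end{itemize}
A lower threshold in $[0,1]$ is the critical mass of an individual ISP. Let $L_k$ be the least constant such that
\begin{equation}\label{Lk}
m\{\theta\in\Theta_k:\ \ell_\theta\in[p,q]\text{ or }\ell'_\theta\in[p,q]\}\le L_k(q-p)\qquad\text{for all }0\le p\le q\le1,
\end{equation}
with $L_k=\infty$ if no finite constant works. This defines $T$ and $R$ in \eqref{indices}. The upper thresholds are unrestricted, and $L_1$ does not enter $R$.

A state with level $x^*$ is an \emph{equilibrium} if the constant path is a trajectory. Equivalently,
\begin{equation}\label{eq}
y_\theta=0\ \text{ if }\Delta_\theta(x^*)>c_0,\qquad d_\theta=0\ \text{ if }\Delta_\theta(x^*)>0,\qquad x_\theta=0\ \text{ if }\Delta_\theta(x^*)<0 .
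\end{equation}
An equilibrium is a \emph{tipping point} if, for some $\eta>0$, there are trajectories starting arbitrarily close to it with $\sup_t|x(t)-x^*|\ge\eta$.

Ties call for two more definitions. First, two types that are indifferent at the same level can trade places without moving $x$. We therefore call a level \emph{simple} if the types with a threshold at that level have mass zero, or consist of a single type with $c_0>0$. All levels are simple for identical ISPs with a positive fee, and also when the thresholds have no atoms in $[0,1]$.

Second, a trajectory has \emph{common tie-breaking} if, for some measurable $\sigma(t)\in[0,1]$,
\begin{equation}\label{fil}
u=h_\ell-h_\zeta,\quad v=h_{\ell'}-h_{\zeta'},\qquad\text{where }h_p(t):=\one\{x(t)>p\}+\sigma(t)\one\{x(t)=p\}.
\end{equation}
This is Filippov's convention: at a discontinuity, the velocity is a convex combination of its two one-sided limits.

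\begin{Lemma}\label{Lem:exist}
From every state there is a trajectory with common tie-breaking.
\end{Lemma}

\begin{proof}
Replace $h_p$ by $h^n_p=\min\{1,n(x-p)^+\}$. The resulting system is locally Lipschitz in the supremum norm over types and preserves the set of states, so it has a global solution. The levels $x^n$ are $\gamma_K$-Lipschitz, and a subsequence converges locally uniformly to some $x$.

There are at most countably many $p$ for which $\{t:x(t)=p\}$ has positive measure. Pass to a subsequence along which $h^n_p$ converges weak-$*$ for each of them. Let $\sigma$ be that limit on $\{x=p\}$, and zero elsewhere. Then $h_p^n\to h_p$ weak-$*$ for every $p$. For each type we can thus pass to the limit in
\[
y^n(t)=y(0)e^{-\gamma\int_0^tu^n},\qquad d^n(t)=e^{-\gamma t}d(0)+\int_0^t\gamma e^{-\gamma(t-\tau)}(1-v^n)(1-y^n)\dd\tau .
\]
By dominated convergence, the limit has level $x$.
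\end{proof}

\subsection{Convergence of the Adoption Level}

Both positive results come from one inequality. Let $S(t):=\int b_\theta(t)\dd m-x(t)$ be the excess demand for the firewall. For a state with level $x$, let
\[
Q_\theta:=y\,(\zeta-x)^+\one\{x\ge\ell\}+d\,(\zeta'-x)^+\one\{x\ge\ell'\}+x_\theta\big[(x-\zeta')^++\one\{x<\ell'\}\big].
\]
This measures how far type $\theta$ is from satisfying \eqref{eq}. The coefficients of $y$, $d$ and $x_\theta$ lie in $[0,2]$, so $0\le Q_\theta\le2$.

\begin{Lemma}\label{Lem:diss}
Let $(\lambda,\rho)$ be either $(0,T)$ or $(\gamma_1,R)$. Suppose that $\rho<1$, and put $\eps=1-\sqrt\rho$. Along every trajectory there is a Lipschitz function $W(t)\ge0$ with $W(0)\le\gamma_K\int Q_\theta(0)\dd m$ and
\begin{equation}\label{diss}
\dot W\le\lambda S\dot x-\eps\,(\dot x^2+\gamma_1W).
\end{equation}
\end{Lemma}

The idea is to sort the unprotected ISPs by the reason for their latest refusal: adoption was either too low or too high. The second group only dissipates $W$. The first can feed it, but at a rate limited by \eqref{Lk}.

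\begin{proof}
\emph{Step 1: splitting the refusals.} Index the purchasing and enabling decisions by $j=1,2$, and set
\begin{align*}
(w_1,z_1,n_1,\ell_1,\zeta_1)&=(y,\ y,\ 1-u,\ \ell,\ \zeta),\\
(w_2,z_2,n_2,\ell_2,\zeta_2)&=(1-y,\ d,\ 1-v,\ \ell',\ \zeta').
\end{align*}
Both equations in \eqref{dyn} become $\dot z_j=\gamma(w_jn_j-z_j)$, with $0\le z_j\le w_j$. Purchases occur only when $x$ lies in both intervals, so
\begin{equation}\label{frozen}
\dot w_j=0\quad\text{whenever }x\notin[\ell_j,\zeta_j].
\end{equation}
Put $n_j^\lo=n_j\one\{x\le\ell_j\}$ and $n_j^\hi=n_j-n_j^\lo$. Then $n_j^\lo=\one\{x<\ell_j\}$ unless $x=\ell_j$, and $n_j^\hi=\one\{x>\zeta_j\}$ unless $x=\zeta_j$. Write $z_j=z_j^\lo+z_j^\hi$, where
\[
\dot z_j^\lo=\gamma(w_jn_j^\lo-z_j^\lo),\qquad \dot z_j^\hi=\gamma(w_jn_j^\hi-z_j^\hi),\qquad z_j^\lo(0)=z_j(0)\one\{x(0)<\ell_j\}.
\]
Both parts stay nonnegative, and hence lie in $[0,w_j]$. Define
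\[
A_k=\int_{\Theta_k}\sum_j(w_jn_j^\hi-z_j^\hi)\dd m,\qquad C_k=\int_{\Theta_k}\sum_j(w_jn_j^\lo-z_j^\lo)\dd m .
\]
Since $x=1-\int(z_1+z_2)\dd m$, we have $\dot x=-\sum_k\gamma_k(A_k+C_k)$ and $S=-\sum_k(A_k+C_k)$. With $\omega_k:=\gamma_k-\lambda$, this gives
\begin{equation}\label{split}
\dot x=\lambda S-\sum_k\omega_k(A_k+C_k).
\end{equation}
From here on, $k$ ranges over the classes with $\omega_k>0$. For these, $L_k$ is finite and $\sum_k\omega_kL_k/\gamma_k=\rho$.

\emph{Step 2: upper thresholds.} Let
\[
g_j=(w_j-z_j^\hi)(x-\zeta_j)^++z_j^\hi(\zeta_j-x)^+\ \ge0 .
\]
We claim that $\dot g_j=-\gamma g_j+(w_jn_j^\hi-z_j^\hi)\dot x$. On $\{x>\zeta_j\}$ this follows from $n_j^\hi=1$ and \eqref{frozen}. On $\{x<\zeta_j\}$ it follows from $n_j^\hi=0$. On $\{x=\zeta_j\}$ both sides vanish almost everywhere. Hence $H_k:=\int_{\Theta_k}(g_1+g_2)\dd m$ satisfies
\begin{equation}\label{H}
\dot H_k=-\gamma_kH_k+A_k\dot x .
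\end{equation}

\emph{Step 3: lower thresholds.} By \eqref{Lk}, the lower thresholds of class $k$ have no atoms in $[0,1]$. Therefore
\[
F_k:=\int_{\Theta_k}\sum_jw_jn_j^\lo\dd m=\int_{\Theta_k}\sum_jw_j\one\{x<\ell_j\}\dd m .
\]
The last integrand lies in $[0,1]$. By \eqref{frozen}, it is constant on $[t_0,t_1]$ unless $\ell$ or $\ell'$ belongs to the interval $x([t_0,t_1])$. So \eqref{Lk} gives $|F_k(t_1)-F_k(t_0)|\le L_k\int_{t_0}^{t_1}|\dot x|\dd t$, and
\begin{equation}\label{C}
\dot C_k=-\gamma_kC_k+\dot F_k,\qquad|\dot F_k|\le L_k|\dot x| .
\end{equation}
Also, $C_k(0)=\int_{\Theta_k}x_\theta(0)\one\{x(0)<\ell'\}\dd m$ lies in $[0,L_k]$. If $L_k=0$, then $C_k\equiv0$, and we read $C_k^2/L_k$ as zero.

\emph{Step 4: combining the two.} Define
\[
W=\sum_k\omega_k\Big(H_k+\frac{C_k^2}{2L_k}\Big),\qquad\Gamma=\Big(\sum_k\frac{\omega_k\gamma_kC_k^2}{L_k}\Big)^{1/2}.
\]
At time zero, $g_1+g_2+x_\theta\one\{x<\ell'\}=Q_\theta$ and $C_k^2/(2L_k)\le C_k$. This proves the bound on $W(0)$. By \eqref{split}, \eqref{H} and \eqref{C},
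\[
\dot W\le\lambda S\dot x-\dot x^2-\Gamma^2-\sum_k\omega_k\gamma_kH_k+2|\dot x|\sum_k\omega_k|C_k| .
\]
The Cauchy--Schwarz inequality gives $\sum_k\omega_k|C_k|\le\sqrt\rho\,\Gamma$, so the last term is at most $\sqrt\rho\,(\dot x^2+\Gamma^2)$. Since $\Gamma^2+\sum_k\omega_k\gamma_kH_k\ge\gamma_1W$ and $\eps\le1$, we obtain \eqref{diss}.
\end{proof}

\begin{Theorem}\label{Thm:conv}
Suppose that $R<1$. For every trajectory there is an equilibrium $\mathbf s^*$, with level $x^*$, such that $x(t)\to x^*$ and $y_\theta(t)\to y^*_\theta$ for all types. Also, $d_\theta(t)\to d^*_\theta$ for all types with $\Delta_\theta(x^*)\ne0$. If $x^*$ is simple, then $\|\mathbf s(t)-\mathbf s^*\|\to0$.
\end{Theorem}

In particular, a common revision rate gives convergence for every distribution of types. With two rates that differ by ten percent, it suffices that $L_2<11$. Lemma~\ref{Lem:diss} will show that the level slows down. The remaining task is to exclude a slow drift back and forth along a continuum of equilibria.

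\begin{proof}
We use Lemma~\ref{Lem:diss} with $\lambda=\gamma_1$.

\emph{Step 1: the level slows down.} For $\xi\in[0,1]$, define
\[
\bar b_\theta(t,\xi)=y(t)\one\{\ell<\xi<\zeta\}+(1-y(t))\one\{\ell'<\xi<\zeta'\},\qquad\bar S(t,\xi)=\int\bar b_\theta(t,\xi)\dd m-\xi .
\]
Each $y_\theta$ decreases to a limit $y_\theta^*$, and the intervals are nested. Hence $\bar b_\theta$ and $\bar S$ are nondecreasing in $t$, with limits $\bar b_\theta(\infty,\xi)$ and $\bar S(\infty,\xi)$.

The derivative of $t\mapsto\int_p^{x(t)}\bar b_\theta(t,\xi)\dd\xi$ is $b_\theta\dot x+\int_p^{x(t)}\partial_t\bar b_\theta\dd\xi$. Ties do not matter here, because $\dot x=0$ at almost every time at which $x$ equals a threshold of $\theta$. So, if $x\ge p\ge0$ on $[t_0,t_1]$,
\begin{equation}\label{work}
\int_{t_0}^{t_1}S\dot x\dd t\le\int_p^{x(t_1)}\bar S(t_1,\xi)\dd\xi-\int_p^{x(t_0)}\bar S(t_0,\xi)\dd\xi .
\end{equation}
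With $p=0$, the right side is at most $2$. Integrating \eqref{diss} gives $\int_0^\infty(\dot x^2+\gamma_1W)\dd t<\infty$. As $W$ is Lipschitz, $W(t)\to0$.

\emph{Step 2: excess demand at recurrent levels.} Suppose that $\underline x:=\liminf x<\overline x:=\limsup x$. Let $\xi\in(\underline x,\overline x)$ not be an atom of any of the four thresholds, and choose $t_n\to\infty$ with $x(t_n)=\xi$. Since $\dot x\in L^2$, we have $x(t_n-\tau)\to\xi$ for each fixed $\tau$. By \eqref{xdyn}, for almost every type,
\[
x_\theta(t_n)=e^{-\gamma t_n}x_\theta(0)+\int_0^{t_n}\gamma e^{-\gamma\tau}b_\theta(t_n-\tau)\dd\tau\ \longrightarrow\ \bar b_\theta(\infty,\xi).
\]
Integrating over types gives $\bar S(\infty,\xi)=0$. By monotonicity in $t$,
\begin{equation}\label{neg}
\bar S(t,\xi)\le0\quad\text{for all $t$ and all but countably many }\xi\in(\underline x,\overline x).
\end{equation}

\emph{Step 3: late upcrossings are impossible.} Fix $\underline x<p<q<\overline x$. There are arbitrarily late intervals $[t_0,t_1]$ with $x(t_0)=p$, $x(t_1)=q$, and $p\le x<q$ on $[t_0,t_1)$. For such an interval, put
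\[
I(t)=\eps\int_t^{t_1}(\dot x^2+\gamma_1W)\dd\tau,\qquad\mathcal T=\{t\in[t_0,t_1):\ x\ge x(t)\text{ on }[t,t_1]\}.
\]
Note that $I>0$ on $[t_0,t_1)$. For $t\in\mathcal T$, apply \eqref{work} on $[t,t_1]$ with base point $x(t)$. By \eqref{neg}, $\int_t^{t_1}S\dot x\dd\tau\le0$, and then \eqref{diss} gives $I(t)\le W(t)$. Almost everywhere on $\mathcal T$, therefore,
\[
-\frac{\mathrm d}{\mathrm dt}\sqrt I=\frac{\eps(\dot x^2+\gamma_1W)}{2\sqrt I}\ge\eps\sqrt{\gamma_1}\,|\dot x|\sqrt{W/I}\ge\eps\sqrt{\gamma_1}\,|\dot x| .
\]
Outside $\mathcal T$, the left side is nonnegative. The last visit before $t_1$ to each level in $[p,q)$ belongs to $\mathcal T$, so $\int_{\mathcal T}|\dot x|\dd t\ge q-p$. Since $t_0\in\mathcal T$, we conclude that
\[
\eps\sqrt{\gamma_1}\,(q-p)\le\sqrt{I(t_0)}\le\sqrt{W(t_0)} .
\]
This contradicts $W\to0$. Hence $x(t)$ has a limit $x^*$.

\emph{Step 4: the limit is an equilibrium.} By \eqref{dyn}, $y_\theta\to0$ if $\Delta_\theta(x^*)>c_0$, and $d_\theta\to0$ if $\Delta_\theta(x^*)>0$. By \eqref{xdyn}, $x_\theta\to0$ if $\Delta_\theta(x^*)<0$. So all types outside $\Theta^0=\{\theta:\Delta_\theta(x^*)=0\}$ converge. By subtraction, $\int_{\Theta^0}x_\theta\dd m$ converges too, and its limit is $f\int_{\Theta^0}(1-y_\theta^*)\dd m$ for some $f\in[0,1]$. Setting $x^*_\theta=f(1-y_\theta^*)$ on $\Theta^0$ gives a state of level $x^*$ that satisfies \eqref{eq}. If $x^*$ is simple, then $\Theta^0$ is null or a single type, and the whole state converges.
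\end{proof}

\subsection{Uniqueness and Stability of the Outcome}

The counterexample that follows \eqref{example} has $R=0$, so convergence alone does not exclude tipping. The larger index $T$ does. Recall that $\kappa=\gamma_K/\gamma_1$.

\begin{Theorem}\label{Thm:stab}
Suppose that $T<1$, and put $\eps=1-\sqrt T$. The conclusions of Theorem~\ref{Thm:conv} hold, and so do the following.
\begin{enumerate}
\item[(a)] Along every trajectory, $|x(t)-x(\infty)|\le\eps^{-1}\sqrt{2\kappa}\;e^{-\eps\gamma_1t/2}$.
\item[(b)] There are no tipping points. Every trajectory that starts within distance $\delta$ of an equilibrium $\mathbf s^*$ of level $x^*$ satisfies
\[
\sup_{t\ge0}|x(t)-x^*|\le\delta+\eps^{-1}\sqrt{5\kappa\delta}.
\]
If $x^*$ is simple, then $\mathbf s^*$ is Lyapunov stable in the norm $\|\cdot\|$.
\item[(c)] From each state there is exactly one trajectory with common tie-breaking. Its final level $x(\infty)$ is a H\"older continuous function of the initial state, with exponent $\eps/(\eps+12\kappa)$.
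\end{enumerate}
\end{Theorem}

The constants depend on the population only through $T$, $\gamma_1$ and $\gamma_K$. They do not deteriorate as the free-riders become more numerous or more concentrated.

\begin{proof}
Theorem~\ref{Thm:conv} applies because $R\le T$. Now take $\lambda=0$ in Lemma~\ref{Lem:diss}. Multiplying \eqref{diss} by $e^{\eps\gamma_1t}$ and integrating gives $\eps\int_0^\infty e^{\eps\gamma_1t}\dot x^2\dd t\le W(0)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{length}
\int_t^\infty|\dot x|\dd\tau\le\frac1\eps\Big(\kappa\int Q_\theta(0)\dd m\Big)^{1/2}e^{-\eps\gamma_1t/2}.
\end{equation}

(a) This follows from \eqref{length} and $Q_\theta\le2$.

(b) We have $|x(0)-x^*|\le\delta$. The types with a lower threshold in the closed interval between $x(0)$ and $x^*$ have mass at most $T\delta$. They contribute at most $2\delta$ to $\int Q_\theta(0)\dd m$. For any other type, $Q_\theta$ vanishes at $\mathbf s^*$ by \eqref{eq}, and its indicators are the same at $x(0)$ and $x^*$. For such a type,
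\[
Q_\theta(0)\le2\big(|y(0)-y^*|+|d(0)-d^*|\big)+|x(0)-x^*| .
\]
Thus $\int Q_\theta(0)\dd m\le5\delta$, and \eqref{length} gives the stated bound. Call this bound $\eta$; it tends to zero with $\delta$.

Now let $x^*$ be simple. For a type with no threshold within $\eta$ of $x^*$, the responses $u$ and $v$ keep their equilibrium values. By \eqref{dyn}, both $|y-y^*|$ and $|d-d^*|$ then stay at most $|y(0)-y^*|+|d(0)-d^*|$. The mass of the remaining types tends to zero with $\eta$, apart from at most one type of positive mass that has a threshold at $x^*$ and has $c_0>0$. For that type, subtraction shows that $\sup_t|x_\theta-x_\theta^*|\to0$ as $\delta\to0$. If its gain at $x^*$ is $0$, then $u=0$ for small $\eta$, and $y$ is constant. If its gain at $x^*$ is $c_0$, then $v=1$ for small $\eta$, and $d$ decreases to $d^*=0$. In either case two of its three fractions stay close to equilibrium, and so does the third.

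(c) Existence is Lemma~\ref{Lem:exist}. Take two trajectories of the form \eqref{fil}, mark the second by tildes, and let $D(t)=\|\mathbf s(t)-\tilde{\mathbf s}(t)\|$. From \eqref{dyn},
\[
\dot y-\dot{\tilde y}=\gamma y(h_\zeta-\tilde h_\zeta)+e_1,\qquad\dot d-\dot{\tilde d}=\gamma(1-y)(h_{\zeta'}-\tilde h_{\zeta'})+e_2,
\]
where
\[
|e_1|+|e_2|\le\gamma\big(y|h_\ell-\tilde h_\ell|+(1-y)|h_{\ell'}-\tilde h_{\ell'}|+2|y-\tilde y|+|d-\tilde d|\big).
\]
By \eqref{Lk}, $\int(|e_1|+|e_2|)\dd m\le\gamma_K(T|x-\tilde x|+2D)\le3\gamma_KD$. Put
\[
P=\int\gamma\big(y|h_\zeta-\tilde h_\zeta|+(1-y)|h_{\zeta'}-\tilde h_{\zeta'}|\big)\dd m ,
\]
so that $\dot D\le P+3\gamma_KD$.

At any given time, the differences $h_p-\tilde h_p$ have the same weak sign for all $p$. It is the sign of $x-\tilde x$ when $x\ne\tilde x$, and that of $\sigma-\tilde\sigma$ otherwise. On $\{x\neq\tilde x\}$ it follows that
\[
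\frac{\mathrm d}{\mathrm dt}|x-\tilde x|\le-P+3\gamma_KD .
\]
This also holds almost everywhere on $\{x=\tilde x\}$. There the left side is zero, and $\dot x=\dot{\tilde x}$ forces $P\le3\gamma_KD$. Adding the two inequalities cancels $P$, and Gronwall's lemma gives
\[
D(t)+|x(t)-\tilde x(t)|\le2D(0)e^{6\gamma_Kt}.
\]
This proves uniqueness. Together with (a), it shows that for every $t\ge0$,
\[
|x(\infty)-\tilde x(\infty)|\le D(0)e^{6\gamma_Kt}+2\eps^{-1}\sqrt{2\kappa}\,e^{-\eps\gamma_1t/2}.
\]
For $0<D(0)\le1$, choose $t$ with $e^{-(6\gamma_K+\eps\gamma_1/2)t}=D(0)$. The right side becomes $(1+2\eps^{-1}\sqrt{2\kappa})\,D(0)^{\eps/(\eps+12\kappa)}$. For $D(0)>1$ this bound is trivial.
\end{proof}

A type that satisfies \eqref{free} has no lower threshold in $[0,1]$. We thus obtain the heterogeneous version of \cite[Thm.~2.3]{KSS} as the case $T=0$.

\begin{Corollary}
If every type satisfies \eqref{free}, and in particular if $\Lambda\le\mu$ for every type, then Theorem~\ref{Thm:stab} holds with $\eps=1$.
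\end{Corollary}

\section{The Limits of What a Regulator Can Guarantee}

Consider a regulator who knows the rates $\gamma_1<\dots<\gamma_K$ and bounds $\bar L_k\in[0,\infty]$, and nothing else. Call a population, together with its firewall, \emph{admissible} if it has these rates and $L_k\le\bar L_k$ for all $k$. Let $\bar T$ and $\bar R$ be the indices \eqref{indices} computed from the bounds.

\begin{Theorem}\label{Thm:sharp}
For every choice of the rates and the bounds:
\begin{enumerate}
\item[(a)] all admissible populations are free of tipping points if and only if $\bar T<1$;
\item[(b)] the adoption level converges along all trajectories of all admissible populations if and only if $\bar R<1$.
\end{enumerate}
\end{Theorem}

Sufficiency is given by Theorems~\ref{Thm:stab} and~\ref{Thm:conv}. The rest of this section proves necessity. The thresholds in our examples have no atoms in $[0,1]$, so the failures occur under every tie-breaking rule.

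\subsection{A Family of Populations}

Use the firewall \eqref{example} and $c_0=0$. By \eqref{indep}, $\Delta$ increases on $[0,1]$ when $\Lambda=4\mu$, and decreases when $\Lambda=\mu$. Also, $\Delta+c/r$ is positive. By choosing $c$ we therefore obtain types that want the firewall exactly when $x>p$, exactly when $x<p$, always, or never.

Let $B_k:[0,1]\to(0,1/K)$ be continuous, monotone and piecewise linear, for $k=1,\dots,K$. Give class $k$ total mass $1/K$, divided as follows. Mass $\min B_k$ always wants the firewall, and mass $1/K-\max B_k$ never does. The rest have thresholds $p$ with density $|B_k'(p)|$. These are lower thresholds if $B_k$ is nondecreasing, and upper thresholds otherwise. Then $L_k=\max(B_k')^+$, and by \eqref{xdyn} the class totals $X_k=\int_{\Theta_k}x_\theta\dd m$ satisfy
\begin{equation}\label{red}
\dot X_k=\gamma_k\big(B_k(x)-X_k\big),\qquad x=X_1+\dots+X_K .
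\end{equation}
Every point of $[0,1/K]^K$ is a possible initial value. If $x$ converges, then $X$ converges to a rest point of \eqref{red}.

Write $\sat_\eta(\xi)=\max\{-\eta,\min\{\eta,\xi\}\}$. We use the responses
\begin{equation}\label{B}
B_k(x)=\frac1{2K}+\alpha_k\sat_{2\eta}\big(x-\tfrac12\big).
\end{equation}
The slopes $\alpha_k$ are specified below, and $\eta>0$ is chosen last, small enough to keep all responses in $(0,1/K)$ and to have $2\eta<\frac12$. For $|x-\frac12|<2\eta$, the Jacobian of \eqref{red} is the matrix $J$ with entries $J_{ki}=\gamma_k(\alpha_k-\one\{k=i\})$. It is a rank-one perturbation of a diagonal matrix, and
\begin{equation}\label{char}
\det(z-J)=\chi(z)\prod_k(z+\gamma_k),\qquad\chi(z):=1-\sum_k\frac{\alpha_k\gamma_k}{z+\gamma_k}.
\end{equation}

\subsection{Tipping When $\bar T\ge1$}

Choose $\alpha_k\in[0,\bar L_k]$ with $\sum_k\alpha_k=1$. Replace the ISPs of class 1 that never want the firewall by a type with $0<\Delta<c_0$ on $[0,1]$. These ISPs would use a free firewall but would never buy one. The replacement changes no $L_k$.

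Consider the state in which the ISPs that strictly want to buy at level $\frac12$ own and enable the firewall, and nobody else owns it. Its level is $\sum_kB_k(\frac12)=\frac12$, so it is an equilibrium. Now give the firewall to a mass $\delta>0$ of the new type. The totals then obey \eqref{red} with $B_1+\delta$ in place of $B_1$. Since $R<T=1$, the level converges by Theorem~\ref{Thm:conv}. Its limit solves
\[
x-\tfrac12=\sat_{2\eta}(x-\tfrac12)+\delta,
\]
so it equals $\frac12+2\eta+\delta$. An arbitrarily small seeding thus moves the level by more than $2\eta$. This proves part (a).

\subsection{Oscillation When $\bar R>1$}

Here fast followers run ahead of slow free-riders. Choose finite $\alpha_k\in[0,\bar L_k]$ for $k\ge2$ so that $R=\sum_{k\ge2}(1-\gamma_1/\gamma_k)\alpha_k>1$. For small $\nu>0$, put $\alpha_1=1-\nu-\sum_{k\ge2}\alpha_k$. Then $\alpha_1<0$, so $L_1=0$ and the population is admissible. Since $\sum_k\alpha_k=1-\nu$, system \eqref{red} has just one rest point, at level $\frac12$.

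For $\nu=0$, we have $\chi(0)=0$ and $\chi'(0)=\sum_k\alpha_k/\gamma_k=(1-R)/\gamma_1<0$. Hence $\chi(z_0)<0$ for some $z_0>0$, and this persists for small $\nu$. As $\chi(+\infty)=1$, the matrix $J$ has a positive eigenvalue.

The system is affine near its rest point. A convergent solution must therefore lie, at some integer time, in the hyperplane through the rest point orthogonal to a left eigenvector for that eigenvalue. The time-$n$ maps of \eqref{red} have Lipschitz inverses, so the initial values of such solutions form a Lebesgue null set. For almost every $X(0)$, the level does not converge.

\subsection{The Boundary Case $\bar R=1$}

In this case we make the level rebound between the two ends of a segment of equilibria. Take $\alpha_k=\bar L_k$ for $k\ge2$, and $\alpha_1=1-\sum_{k\ge2}\alpha_k<0$. Let $J$ and $\chi$ be as in \eqref{char}. Add to $B_1$ the nonincreasing term
\[
-\nu\big[\sat_{2\eta}(x-\tfrac12)-\sat_\eta(x-\tfrac12)\big],
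\]
where $\nu>0$ will be small. The population is admissible, and the rest points of \eqref{red} form a segment, with levels $|x-\frac12|\le\eta$. We again show that the convergent solutions start in a null set. As before, it is enough to show that each of them lies in a fixed null set at some integer time.

\emph{The linear part.} The numbers $\rho_k=(1-\gamma_1/\gamma_k)\alpha_k$, $k\ge2$, are nonnegative and sum to one. Using this and $\sum_k\alpha_k=1$,
\[
\frac{(z+\gamma_1)\chi(z)}{z}=\sum_k\alpha_k\frac{z+\gamma_1}{z+\gamma_k}=1-\sum_{k\ge2}\frac{\rho_k\gamma_k}{z+\gamma_k}=z\sum_{k\ge2}\frac{\rho_k}{z+\gamma_k}.
\]
The last sum has positive real part when $\operatorname{Re}z>-\gamma_2$. By \eqref{char}, zero is a double eigenvalue of $J$, and all other eigenvalues have real part at most $-\gamma_2$. Write $\mathbb R^K=V^c\oplus V^s$ for the corresponding invariant subspaces, and use the same superscripts for components. On the plane $V^c$ we have $J^2=0$, and on $V^s$ we have $e^{tJ}=O(e^{-\gamma_1t})$.

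Let $\mathbf b=(\gamma_1,0,\dots,0)^\top$ and $\mathbf e=(1,\dots,1)^\top$. The rank-one inversion formula gives
\[
\mathbf e^\top(z-J)^{-1}\mathbf b=\frac{\gamma_1}{(z+\gamma_1)\chi(z)}=\frac{\gamma_1}{z^2\sum_{k\ge2}\rho_k/(z+\gamma_k)} .
\]
The coefficient of $z^{-2}$ at the origin is positive. Hence $\mathbf e^\top e^{tJ}\mathbf b^c=\beta_0+\beta_1t$ with $\beta_1>0$. In particular, $J\mathbf b^c\ne0$.

\emph{Interior limits.} Let $Y$ be the deviation of $X$ from the midpoint of the segment. If $X$ converges to an interior point of the segment, then eventually $\dot Y=JY$. Boundedness forces $JY^c=0$, which confines $Y$ to a proper subspace.

\emph{Endpoint limits.} By symmetry, it suffices to treat the upper endpoint. Now let $Y$ be the deviation from that endpoint, and let $\varphi=\mathbf e^\top Y$. A solution that converges to it eventually satisfies
\[
\dot Y=JY-\nu\mathbf b\,\varphi^+ .
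\]
Let $\mathcal N$ be the Borel set of initial values for which the solution of this equation tends to zero. We show that $\mathcal N$ is null.

Take a solution starting in $\mathcal N$. Integrate $\frac{\mathrm d}{\mathrm dt}JY^c=-\nu J\mathbf b^c\varphi^+$ from $t$ to $\infty$, and then do the same with $\dot Y^c=JY^c-\nu\mathbf b^c\varphi^+$. The integrals converge absolutely, because $Y\to0$, $\varphi^+\ge0$ and $J\mathbf b^c\ne0$. We obtain
\begin{equation}\label{center}
Y^c(t)=\nu\int_t^\infty e^{(t-\tau)J}\mathbf b^c\,\varphi^+(\tau)\dd\tau .
\end{equation}
Variation of constants on $V^s$ then gives
\begin{equation}\label{conv}
\varphi(t)=\mathbf e^\top e^{tJ}Y^s(0)+\nu\int_0^\infty M(t-\tau)\varphi^+(\tau)\dd\tau,
\qquad
M(t):=\begin{cases}\beta_0+\beta_1t,&t<0,\\-\mathbf e^\top e^{tJ}\mathbf b^s,&t\ge0.\end{cases}
\end{equation}
The kernel $M$ does not depend on $\nu$ or $\eta$. Its positive part is integrable, because $\beta_1>0$. Choose $\nu$ so small that
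\[
\nu\int_{\mathbb R}M^+(t)\dd t<1\qquad\text{and}\qquad\nu\int_{\mathbb R}|M(t)|e^{\gamma_1t/2}\dd t<1 .
\]
On functions on $[0,\infty)$, convolution with $\nu M^+$ is then a contraction in the supremum norm. Convolution with $\nu|M|$ is a contraction in the norm $\|f\|_*=\sup_{t\ge0}e^{\gamma_1t/2}|f(t)|$.

By \eqref{conv}, $\varphi^+\le f+\nu M^+*\varphi^+$, where $f(t)=|\mathbf e^\top e^{tJ}Y^s(0)|$ has $\|f\|_*<\infty$. Since $\varphi^+$ is bounded, iterating and using the first contraction gives $\varphi^+\le\sum_{n\ge0}(\nu M^+*)^nf$. The second contraction then shows that $\|\varphi^+\|_*<\infty$.

Finally, take two solutions starting in $\mathcal N$ with the same $Y^s(0)$. By \eqref{conv},
\[
|\varphi^+-\tilde\varphi^+|\le\nu|M|*|\varphi^+-\tilde\varphi^+| ,
\]
so $\varphi^+=\tilde\varphi^+$ by the second contraction. By \eqref{center}, the two solutions also have the same $Y^c(0)$. Thus $\mathcal N$ meets each translate of $V^c$ in at most one point, and it is null by Fubini's theorem. This completes the proof of Theorem~\ref{Thm:sharp}.\qed

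\section{Conclusion}

We have corrected the equilibrium theorem for bidirectional firewalls and extended it to heterogeneous ISPs with finitely many revision rates. Free-riding alone never prevents the adoption level from settling and never creates a tipping point. Both failures require ISPs that are attacked so heavily that protection pays only when others adopt. The condition $T<1$ on their thresholds excludes tipping. The weaker condition $R<1$ already gives convergence, and it counts these ISPs only to the extent that they revise faster than the slowest class.

The two conditions are exact as guarantees based on rates and density bounds. A particular population may violate them and still behave well. Our analysis also relies on the large-population limit and on all ISPs facing the same distribution of attack sources. Finite populations and non-uniform attack patterns remain to be studied.

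\end{document}
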